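# Nested Bandits and Orthogonal Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nested bandit problem, the alternatives are the leaves of a tree, every vertex carries an adversarial cost, and the learner pays and observes the costs above the chosen leaf. We determine the minimax regret of this problem against a non-oblivious adversary, up to universal constants, for every tree and every horizon $T$. The answer is $\Gamma_T\sqrt T$, where $\Gamma_T$ is an explicit functional of majorizing-measure type. On balanced trees and long horizons, it is equivalent to the constant in the Rademacher–Menshov maximal inequality. Consequently, a hierarchy with $n_\ell$ classes of range $R_\ell$ at level $\ell$ admits $O(\sqrt T)$ regret, uniformly in its depth, exactly when every orthogonal series with coefficients $R_\ell\sqrt{n_\ell}$ converges almost surely.

## 1. Introduction

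Imagine a catalogue that is split in two by a first attribute, split again by a second, and so on $L$ times. Suppose that the $\ell$-th attribute affects the cost of an item by at most $R_\ell$. Taken alone, this attribute poses a bandit problem with $2^\ell$ arms, whose regret is of order $f_\ell\sqrt T$ with $f_\ell=2^{\ell/2}R_\ell$. How much does it cost to learn all the attributes together?

Take the case where every $f_\ell$ is of order one. Martin, Mertikopoulos, Rahier and Zenati [1] introduced this model to rid bandit algorithms of the red bus / blue bus paradox, and their guarantee is of order $L^{3/2}\sqrt T$. Eldowa et al. [2] improved it to $L\sqrt T$, the sum of the separate costs. Since one play is informative about every attribute, one might hope for $\sqrt{LT}$. The correct order turns out to be $\sqrt{LT}\log L$, and this logarithm is the one that Rademacher and Menshov found in the theory of orthogonal series.

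**Our contributions.** We identify the effective number of alternatives of an arbitrary nested structure.

1. For every tree, balanced or not, and every $T\ge1$, the minimax regret is within universal constant factors of $\Gamma_T\sqrt T$ (Theorem 1).
2. For balanced trees, $\Gamma_T$ is the expected maximal partial sum of the worst orthogonal series with coefficients $f_\ell$ (Theorem 2).
3. A covering integral determines the regret up to a factor $\log\log T$, for oblivious adversaries as well (Theorem 3). No formula in the covering numbers alone gives the exact order in Theorem 1 (Section 5).

**Related work.** Without similarities, the minimax regret over $n\le T$ arms is of order $\sqrt{nT}$ [3, 4]. For nested structures, [1] obtains $O(\sqrt{n_{\rm eff}T\log n})$, where $\sqrt{n_{\rm eff}}$ is the sum over levels of the Euclidean norm of the ranges. For ranges that depend only on the level, [2] removes the logarithm with a nested Tsallis entropy, and also treats weaker forms of feedback. Neither paper gives a matching lower bound for the present model. Rates and chaining methods for Lipschitz losses under other feedback models appear in [5, 6].

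Our upper bound follows the Bayesian route of [7, 8, 9], which was applied to semi-bandits in [10], and it uses power potentials as in [4]. Our lower bound uses the second-moment method for a path planted in a tree [11]. It also uses the integrability of logarithmic overlaps that underlies multiplicative chaos [12].

For classical facts on orthogonal series, including the change-of-density arguments that inspired Lemma A.2, see [13]. The coefficient sequences that force convergence were characterized by Paszkiewicz [14]; see also [15, 16]. Lemma D.1 is a form of that theorem, and we claim no novelty for it.

## 2. The model

### 2.1. Attributes and classes

Let $\mathcal A$ be a set of $n$ alternatives. Let $\mathcal S_1,\dots,\mathcal S_L$ be successively finer partitions of $\mathcal A$, with $|\mathcal S_1|\ge2$ and with $\mathcal S_L$ consisting of singletons. Their disjoint union $\mathcal S$ is the set of *classes*.

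We write $S'\lhd S$ if $S'$ is a child of $S$, and $S'\preceq S$ if $S'$ is $S$ or one of its descendants. The classes containing $a$ form the *lineage* of $a$. For a distribution $\mu$ on $\mathcal A$, put $\mu_S=\sum_{a\in S}\mu_a$ and $\mu_{S'|S}=\mu_{S'}/\mu_S$.

### 2.2. The loss model

Each class has a known range $R_S\ge0$ and, at stage $t$, an increment $r_{S,t}\in[0,R_S]$. The cost of $a$ is $c_{a,t}=\sum_{S\ni a}r_{S,t}$. We assume that
$$\sum_{S\ni a}R_S=1\qquad\text{for all }a\in\mathcal A.$$
When ranges depend only on the level, this is a choice of units. If the totals are only at most $1$, as [1] allows, our upper bounds apply after enlarging the ranges of the leaves.

### 2.3. Sequence of events

At stage $t$, the adversary chooses $r_t$ as a possibly random function of the past plays. Simultaneously, the learner draws $a_t$, and then observes $(r_{S,t})_{S\ni a_t}$. The minimax regret is
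$$\mathrm{Reg}^*(T)=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T(c_{a_t,t}-c_{a,t}).$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

## 3. The effective number of alternatives

Fix a distribution $\mu$ on $\mathcal A$. For a set $\mathcal C$ of classes of positive mass on a common lineage, let
$$\sigma(\mathcal C)^2=\mathbb E_{b\sim\mu}\Big(\sum_{S\in\mathcal C}\frac{R_S\mathbf 1\{b\in S\}}{\mu_S}\Big)^2=\sum_{S,S'\in\mathcal C}\frac{R_SR_{S'}}{\max(\mu_S,\mu_{S'})}.$$
This is the largest possible second moment of the nested importance-weighted estimator of [1], restricted to $\mathcal C$.

A *schedule* assigns to each class a label $\tau_S\in[0,1)$, nondecreasing down every lineage. For $a$ in the support of $\mu$ and $I\subset\mathbb R$, put
$$\sigma_a(I)=\sigma(\{S\ni a:\tau_S\in I\}).$$
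Let $\mathcal D$ be the family of dyadic intervals $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$. We define
$$\Gamma(\mu,\tau)=\mathbb E_{a\sim\mu}\sum_{I\in\mathcal D}\sqrt{|I|}\,\sigma_a(I),\qquad 
\Gamma_T=\sup\{\Gamma(\mu,\tau):|\operatorname{supp}\mu|\le T\}.$$
Informally, $\mu$ says where the adversary hides the best alternative, and $\tau$ says how it divides the horizon among that alternative's attributes.

The triangle inequality gives $\sigma(\mathcal C)\le\sum_{S\in\mathcal C}R_S/\sqrt{\mu_S}$. Hence
$$\Gamma(\mu,\tau)\lesssim\sum_SR_S\sqrt{\mu_S}\le\sum_{\ell=1}^L\Big(\sum_{S\in\mathcal S_\ell}R_S^2\Big)^{1/2}=\sqrt{n_{\rm eff}}.\tag{1}$$

## 4. Analysis and results

**Theorem 1.** *For every similarity structure and every $T\ge1$,*
$$\mathrm{Reg}^*(T)\asymp\Gamma_T\sqrt T.$$

Thus $\Gamma_T^2$ is the effective number of alternatives. For $T\ge n$, the minimax counterpart of the price of affinity of [1] is $\sqrt n/\Gamma_T$.

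Call the structure *balanced* if, for each $\ell$, all classes of $\mathcal S_{\ell-1}$ have the same number of children, at least two, and all classes of $\mathcal S_\ell$ have the same range $R_\ell$. Here $\mathcal S_0=\{\mathcal A\}$. Write $n_\ell=|\mathcal S_\ell|$.

**Theorem 2.** *For a balanced structure and $T\ge n$,*
$$\mathrm{Reg}^*(T)\asymp\sqrt T\ \sup_{\varphi}\ \mathbb E\max_{k\le L}\Big|\sum_{\ell\le k}R_\ell\sqrt{n_\ell}\,\varphi_\ell\Big|,$$
*where the supremum is over all orthonormal systems $(\varphi_\ell)$ on all probability spaces.*

For an infinite sequence of coefficients, this supremum stays bounded in $L$ exactly when the series converges almost surely for every orthonormal system [13, 16]. This gives the criterion stated in the abstract.

For the last result, let $d(a,b)=\sum_{S\ni a,\,S\not\ni b}R_S$. This is an ultrametric, possibly with zero distances, and $|c_{a,t}-c_{b,t}|\le d(a,b)$. Let $N(\varepsilon)$ be the number of distinct closed balls of radius $\varepsilon$, and put
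$$W_T=\int_0^12\varepsilon\min\{N(\varepsilon),T\}\,d\varepsilon .$$

**Theorem 3.** *For every structure and every $T\ge1$,*
$$\sqrt{W_T}\le\Gamma_T\lesssim\sqrt{W_T}\,\log\big(2+\min\{L,\log T\}\big).$$
*Moreover, every policy has regret $\gtrsim\sqrt{W_TT}$ against some oblivious adversary.*

These results have two limitations. First, the optimal policy comes from the minimax theorem, and we give no efficient implementation of it. Second, the adversary behind Theorem 1 reacts to past plays. For oblivious adversaries, we determine the regret only up to the factor in Theorem 3.

**Proof outline of Theorem 1.** For the upper bound (Appendix B), we analyze Thompson sampling under an arbitrary prior. We apply a concave function to the density of the posterior with respect to $\mu$. The Jensen gaps of this function record the depth at which the posterior stops resembling $\mu$. A fixed point argument chooses $\mu$ and $\tau$ so that these gaps have bounded density over the labels, on average. A reproducing formula then splits the regret across scales, and an entropy argument shows that $J$ scales share an information budget of order $J$.

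For the lower bound (Appendix C), the adversary draws $a\sim\mu$ and moves a front up the lineage of $a$. At each scale, it slightly favors the classes just ahead of the front. A learner who knew the front's position could combine the evidence from all scales. The adversary therefore shifts the front at random, and it withholds the signal whenever the learner oversamples the lineage ahead of the front. A second-moment computation shows that this happens rarely.

## 5. Examples

**Red and blue buses.** Take $k$ kinds of vehicle in $m$ colors each, where color has range $\rho$. Theorems 1 and 3 give
$$\mathrm{Reg}^*(T)\asymp\sqrt{T\big(\min\{k,T\}+\rho^2\min\{km,T\}\big)}.$$

**Deep catalogues.** On the binary tree with $R_\ell\propto2^{-\ell/2}$ and $T\ge n$, take $\mu$ uniform and give level $\ell$ the label $(\ell-1)/L$. Each scale $|I|\ge1/L$ contributes order $\sqrt L$ to $\Gamma(\mu,\tau)$. Together with Theorem 3, this gives $\mathrm{Reg}^*(T)\asymp\sqrt{LT}\log(2L)$.

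If instead $R_\ell\propto2^{-\ell/2}\ell^{-2/3}$, then $\sqrt{n_{\rm eff}}\asymp L^{1/3}$. Yet the regret is of order $\sqrt T$ at every depth, because $\sum_\ell\ell^{-4/3}\log^2\ell<\infty$, which is the Rademacher–Menshov condition.

**An unbalanced structure.** Let $\mathcal S_\ell$ consist of $\{1\},\dots,\{\ell\}$ and $\{\ell+1,\dots,n\}$. Choose level-wise ranges so that $d(i,j)=\min(i,j)^{-1/2}$ for $i\ne j$. Then $N(\varepsilon)\asymp\min\{n,\varepsilon^{-2}\}$, just as for the first binary tree above. However, (1) gives
$$\Gamma(\mu,\tau)\lesssim1+\sum_i\sqrt{\mu_i/i}\lesssim\sqrt{\log n}.$$
For $T\ge n$, the regret is therefore of order $\sqrt{T\log n}$ here, against $\sqrt{T\log n}\,\log\log n$ on the binary tree.

## Appendix A. The functional and its properties

Fix $(\mu,\tau)$ with $|\operatorname{supp}\mu|\le T$. The set function $\sigma_a$ is monotone and subadditive, and $\sigma_a^2$ is superadditive on disjoint sets. For $j\in\mathbb Z$, define
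$$\lambda_j(a,y)=2^{j/2}\sigma_a([y-2^{-j},y]),\qquad\lambda_j^*=\sup_{i\ge j}\lambda_i,\qquad G=\sum_{j\in\mathbb Z}\lambda_j .$$

**Lemma A.1.** $\displaystyle\mathbb E_{a\sim\mu}\int_0^1\Big(G+\sum_{j\ge0}\lambda_j^*\Big)dy\lesssim\Gamma(\mu,\tau).$

*Proof.* Let $I\in\mathcal D$ have length $2^{-j}$, and put $\tilde I=I\cup(I-|I|)$. The set $\{y\in I:\lambda_j^*>s\}$ is covered by intervals $Q\subset\tilde I$ with $|Q|<\sigma_a(Q)^2/s^2$. By Vitali's covering lemma and superadditivity, its measure is at most $5\sigma_a(\tilde I)^2/s^2$. Its measure is also at most $|I|$. Integrating over $s$ gives
$$\int_I\lambda_j^*\,dy\lesssim\sqrt{|I|}\,\big(\sigma_a(I)+\sigma_a(I-|I|)\big).$$
Now sum over $I\in\mathcal D$. The terms of $G$ with $j<0$ are bounded by $2^{j/2}\sigma_a([0,1))$. ∎

**Lemma A.2.** $\displaystyle\mathbb E_{a\sim\mu}\int_0^2G^{3/2}\,dy\lesssim\Gamma_T^{3/2}.$

*Proof.* Fix $s>0$ and a power of two $\theta$. Put $E_a=\{y\in[0,2]:G(a,y)>s\}$ and $p=\mu\{a:|E_a|\ge\theta\}$, and suppose that $p>0$. Let $\mu'$ be $\mu$ conditioned on $|E_a|\ge\theta$, and define
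$$\psi_a(y)=\tfrac12\min\big\{1,\,|E_a\cap[0,y)|/\theta\big\},\qquad\tau'_S=\psi_a(\tau_S)\quad(a\in S).$$
For $y<\tau_S$, the value $G(a,y)$ depends only on ancestors of $S$. So $\tau'_S$ does not depend on the choice of $a\in S\cap\operatorname{supp}\mu$. Classes of zero mass inherit the label of their parent, or the label $0$ at the top level. Then $\tau'$ is a schedule.

We have $\mu'_S\le\mu_S/p$, and $\psi_a$ is nondecreasing and $1/(2\theta)$-Lipschitz. Hence the function $G'$ associated with $(\mu',\tau')$ satisfies
$$G'(a,\psi_a(y))\ge\sqrt{2\theta p}\,G(a,y).$$
When $|E_a|\ge\theta$, the set $\psi_a(E_a)$ has full measure in $[0,1/2]$. Lemma A.1 therefore gives $s\sqrt{\theta p}\lesssim\Gamma_T$. By monotonicity, this extends to all $\theta>0$. Thus
$$\mathbb E|E_a|\le\int_0^2\min\Big\{1,\frac{C\Gamma_T^2}{\theta s^2}\Big\}d\theta\lesssim(\Gamma_T/s)^{7/4},$$
where we used $\min(1,z)\le z^{7/8}$. Since also $|E_a|\le2$, integrating against $s^{1/2}ds$ proves the claim. ∎

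We next group classes of comparable mass. A class has *rank* $k$ if $2^{-k-1}<\mu_S\le2^{-k}$. A class of positive mass is a *head* if it lies in $\mathcal S_1$ or has larger rank than its parent. Each class of positive mass is *attached* to the last head on its lineage. The letter $B$ always denotes a head.

For $a\in B$, let $R_B(a)$ be the total range of the classes that contain $a$ and are attached to $B$. Put
$$\omega_a(I)=\sum_{B\ni a,\ \tau_B\in I}\frac{R_B(a)^2}{\mu_B}.$$
The heads on a lineage have distinct ranks. So, by Schur's test, any set of them satisfies
$$\sum_{B,B'}\frac{R_B(a)R_{B'}(a)}{\max(\mu_B,\mu_{B'})}\lesssim\sum_B\frac{R_B(a)^2}{\mu_B}.\tag{A.1}$$

The *left intervals* are $[0,1)$ and the left halves of dyadic intervals. For a left interval $I$, put $I^+=I+|I|$. For any $y$, the left intervals with $y\in I^+$ are pairwise disjoint. Let $\mathcal D_a$ consist of the left intervals $I$ with $\omega_a(I)>0$ such that no larger left interval contains the labels of exactly the same heads of $a$.

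**Lemma A.3.** *For every $a\in\operatorname{supp}\mu$,*
$$\sum_{I\in\mathcal D}\sqrt{|I|}\,\sigma_a(I)\lesssim\sum_{I\in\mathcal D}\sqrt{|I|\,\omega_a(I)}\lesssim\sum_{I\in\mathcal D_a}\sqrt{|I|\,\omega_a(I)}.$$

*Proof.* Consider the classes $S\ni a$ with $\tau_S\in I$. By (A.1), those whose head also has its label in $I$ contribute $\lesssim\sqrt{\omega_a(I)}$ to $\sigma_a(I)$. Any other such class, attached to $B$ say, contributes at most $R_S\sqrt{2/\mu_B}$.

To sum the latter contributions, let $\tau_B^+$ be the largest label of a class that contains $a$ and is attached to $B$. Only heads with $\tau_B^+>\tau_B$ matter. Let $I_B$ be the smallest dyadic interval containing $\tau_B$ and $\tau_B^+$. A dyadic interval that contains $\tau_S$ but not $\tau_B$ lies inside $I_B$. So the total contribution of $B$ is
$$\lesssim\sqrt{|I_B|}\,R_B(a)/\sqrt{\mu_B}\le\sqrt{|I_B|\,\omega_a(I_B)}.$$
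The intervals $I_B$ are distinct, because their midpoints lie in the disjoint sets $(\tau_B,\tau_B^+]$. This proves the first inequality.

For the second, charge each dyadic interval to the smallest left interval containing it. Then charge each left interval with $\omega_a>0$ to the largest left interval with the same heads. In both steps, the intervals charged to a given one form a decreasing chain inside it, so their terms sum geometrically. ∎

## Appendix B. Regret analysis: the upper bound

**Step 1: Reduction to $T$ alternatives.** Build a set $\mathcal A_T$ of $\min\{n,T\}$ alternatives by repeatedly adding one that is farthest from those already chosen. Let $e$ be its covering radius. The points of $\mathcal A_T$ are at mutual distance at least $e$.

Under the uniform distribution on $\mathcal A_T$, each of these points lies in classes of mass $1/|\mathcal A_T|$ whose ranges total at least $e$. If $e>0$, then $|\mathcal A_T|=T$, and so $\Gamma_T\ge e\sqrt T$. Restricting the learner and the comparator to $\mathcal A_T$ thus costs at most $eT\le\Gamma_T\sqrt T$. We may therefore assume that $n\le T$. The rest of this appendix does not use $|\mathcal S_1|\ge2$.

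**Step 2: Reduction to Thompson sampling.** The learner can round each observed increment to $\{0,R_S\}$, independently and without bias. So it suffices to treat increments with these two values. The game is then finite. By the minimax theorem, it is enough to bound the Bayesian regret under an arbitrary prior on the pair formed by a deterministic adversary and a comparator $a^*$.

Let $x_t$ be the posterior law of $a^*$ before stage $t$, and play $a_t\sim x_t$. Write $\mathbb E_t$ for conditioning on the learner's history. A prime on a process denotes its value at the next stage. Put $\hat r_S=r_S\mathbf 1\{a_t\in S\}/x_S$, ignoring classes with $x_S=0$. Given the history, $a_t$ is independent of $(a^*,r_t)$. Moreover, $\hat r$ is observed. Hence
$$\mathbb E_t[c_{a_t}-c_{a^*}]=\sum_S\mathbb E_t\big[(x_S-\mathbf 1\{a^*\in S\})\hat r_S\big]=\sum_S\mathbb E_t\big[(x_S-x_S')\hat r_S\big].$$

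Let $\mu$ have full support, and define
$$\phi(z)=z^{1/4}+z^{3/4},\qquad\rho_S=x_S/\mu_S,\qquad u_S=\phi(\rho_S),\qquad\zeta_S=\hat r_S/\dot\phi(\rho_S),$$
where $\dot\phi$ is the derivative of $\phi$. Each $u_S$ is a nonnegative supermartingale. Since $\phi$ is concave and $\hat r\ge0$, the Bayesian regret is at most
$$\sum_t\sum_S\mu_S\,\mathbb E\big[(u_{S,t}-u_{S,t+1})\zeta_{S,t}\big].\tag{B.1}$$

For any set $\mathcal C$ of classes on one lineage,
$$\mathbb E_t\Big(\sum_{S\in\mathcal C}\zeta_S\Big)^2\lesssim\sigma(\mathcal C)^2.\tag{B.2}$$
Indeed, $1/\dot\phi(z)\le4\min(z^{1/4},z^{3/4})$ and $\mathbb E_t\hat r_S\hat r_{S'}\le R_SR_{S'}/\max(x_S,x_{S'})$. So the sum over the classes with $2^k\le\rho_S<2^{k+1}$ has conditional $L^2$ norm $\lesssim2^{-|k|/4}\sigma(\mathcal C)$. Summing over $k\in\mathbb Z$ gives (B.2).

**Step 3: The choice of $\mu$ and $\tau$.** Define the Jensen gaps
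$$g_S=u_S-\sum_{S'\lhd S}\mu_{S'|S}\,u_{S'}\ge0,\qquad\bar g_S=\frac1T\sum_{t=1}^T\mathbb E\,g_{S,t}.$$
For a leaf, this reads $g_S=u_S$. Telescoping and Jensen's inequality give
$$\mu_Su_S=\sum_{S'\preceq S}\mu_{S'}g_{S'},\qquad\sum_S\mu_Sg_S\le\phi(1)=2.\tag{B.3}$$

The functions $F_a(\mu)=x_{a,1}/\mu_a+\sum_{S\ni a}\bar g_S$ are continuous in $\mu$, because the process $x_t$ does not depend on $\mu$. They satisfy $\sum_a\mu_aF_a\le3$. The map
$$\mu\mapsto\Big(\frac{\mu_aF_a+1/n}{1+\sum_b\mu_bF_b}\Big)_{a\in\mathcal A}$$
sends the set of distributions with $\min_a\mu_a\ge1/(4n)$ into itself. Let $\mu$ be a fixed point, which exists by Brouwer's theorem. Then $F_a<4$ for all $a$. In particular, $u_{S,1}\le\phi(4)<5$ for all $S$.

Put $h_S=(\bar g_S+1/L)/5$. Let $\tau_S$ be the sum of $h$ over the strict ancestors of $S$, and let $I_S=[\tau_S,\tau_S+h_S)$. Along each lineage, the $I_S$ are consecutive subintervals of $[0,1)$, and $\bar g_S\le5h_S$.

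**Step 4: A reproducing formula.** Let $\psi(z)=(1-z^{-2})\mathbf 1\{z\ge1\}$ and $\chi(z)=\psi(z)-\psi(z/2)$. The function $\chi$ vanishes below $1$, equals $1-z^{-2}$ on $[1,2]$, and equals $3z^{-2}$ beyond $2$. Hence $\chi(2z)\ge\chi(z)/4$ and $\int\chi=2$.

For $\kappa\in[1,2]$, put $\delta_j=\kappa2^{-j}$. For a class $V$, a point $y\in I_V$ and $j\ge0$, define
$$U_j=\sum_{S\preceq V}\mu_{S|V}\,\frac{g_S}{h_S}\int_{I_S}\psi\Big(\frac{z-y}{\delta_j}\Big)dz.$$
Then $U_0=0$. For $j\ge1$, the increment $A_j=U_j-U_{j-1}$ is given by the same formula with $\chi$ in place of $\psi$. We record three properties.

- **(a)** $A_{j+1}\ge A_j/4\ge0$.
- **(b)** $\sum_{t\le T}\mathbb E A_{j,t}\le10\,\delta_jT$. This follows from $\bar g_S\le5h_S$ and the disjointness of the $I_S$ along a lineage.
- **(c)** Each $U_j$ is a fixed combination of the $u_S$, with nonnegative coefficients summing to at most $1$.

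To see (c), let $\bar\psi_S$ be the average of the integrand over $I_S$. The coefficient of $u_V$ is $\bar\psi_V$. The coefficient of $u_S$, for a strict descendant $S$, is $\mu_{S|V}(\bar\psi_S-\bar\psi_{\mathrm{parent}(S)})$. These coefficients are nonnegative because $\psi$ is nondecreasing, and they telescope along lineages.

Let $k(w)=\int_0^1\chi(w-v)\,dv$, which vanishes for $w\le1$. For every $z\in(0,1]$,
$$\int_1^2\frac{d\kappa}\kappa\sum_{j\ge1}\frac1{\delta_j}\int_0^{\delta_j}\chi\Big(\frac{z-v}{\delta_j}\Big)dv=\int_0^1k(z/\delta)\frac{d\delta}\delta=\int_1^\infty k(w)\frac{dw}w=:c_0,$$
and $0<c_0<\infty$. It follows that, for every class $S$,
$$c_0\,\mu_Su_S=\int_1^2\frac{d\kappa}\kappa\sum_{j\ge1}\frac1{\delta_j}\sum_{V\preceq S}\mu_V\int_{I_V}\mathbf 1\{y\le\tau_S+\delta_j\}\,A_j\,dy.\tag{B.4}$$
To check this, fix $S'\preceq S$ and $z\in I_{S'}$. The intervals $I_V$ with $S'\preceq V\preceq S$ cover $[\tau_S,z]$, and the integrand vanishes for $y>z$. The preceding identity at $z-\tau_S$ shows that the coefficient of $g_{S'}$ on the right is $c_0\mu_{S'}$. Now apply (B.3).

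**Step 5: The information budget.** Fix $(\kappa,V,y)$ and put
$$Q_j=\sum_{t\le T}\mathbb E\big(\sqrt{A_{j,t+1}}-\sqrt{A_{j,t}}\big)^2.$$

**Lemma B.1.** *For every $J\ge1$, we have $\sum_{j\le J}Q_j\lesssim J$.*

*Proof.* We may assume that $A_j>0$, by adding the same constant to each $A_j$ and letting it tend to zero. Put $U=U_J$, $p_j=A_j/U$ and
$$\Psi=\sum_{j\le J}A_j\log p_j\in[-U\log J,0].$$
Summation by parts gives
$$\Psi'-\Psi=U'\,\mathrm{KL}(p'\|p)+\sum_{j<J}(U_j'-U_j)\log\frac{A_j}{A_{j+1}}+(U'-U)\log p_J.$$
By (a), each of the logarithms in the last two terms is at most $\log4$. By (c), each $U_j$ is a nonnegative supermartingale that starts below $5$. Therefore
$$\sum_t\mathbb E\big[U'\,\mathrm{KL}(p'\|p)\big]\le5\log J+5J\log4.$$
Since the Kullback–Leibler divergence dominates $\sum_j(\sqrt{p'_j}-\sqrt{p_j})^2$,
$$\sum_{j\le J}\big(\sqrt{A_j'}-\sqrt{A_j}\big)^2\le2U'\,\mathrm{KL}(p'\|p)+2\big(\sqrt{U'}-\sqrt U\big)^2.$$

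It remains to bound the last term. For $\gamma\in\{1/4,3/4\}$ and $z\ge0$,
$$(z^{\gamma/2}-1)^2\lesssim1+\gamma(z-1)-z^\gamma,$$
because the ratio of the two sides extends continuously to $[0,\infty]$. Each $\rho_S$ is a nonnegative martingale, so $v=\rho_S^\gamma$ satisfies $\mathbb E_t(\sqrt{v'}-\sqrt v)^2\lesssim\mathbb E_t(v-v')$. By the triangle inequality in $\ell^2$, the same bound holds for nonnegative combinations of such processes, and in particular for $U$. Summing over $t$ gives $\sum_t\mathbb E(\sqrt{U'}-\sqrt U)^2\lesssim1$. ∎

**Step 6: Conclusion.** Substitute (B.4) into (B.1). The Bayesian regret is at most
$$\frac1{c_0}\int_1^2\frac{d\kappa}\kappa\sum_V\mu_V\int_{I_V}\sum_{j\ge1}\frac1{\delta_j}\sum_t\mathbb E\big[(A_{j,t}-A_{j,t+1})Z_{j,t}\big]\,dy.$$
Here $Z_j\ge0$ is the sum of $\zeta_S$ over the classes $S\succeq V$ with $\tau_S\ge y-\delta_j$. By (B.2), $\mathbb E_tZ_j^2\lesssim\delta_j\lambda_{j-1}(a,y)^2$ for any $a\in V$.

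Use $A-A'\le2\sqrt A\,(\sqrt A-\sqrt{A'})$, then Cauchy–Schwarz, then (b). This yields
$$\frac1{\delta_j}\sum_t\mathbb E\big[(A_{j,t}-A_{j,t+1})Z_{j,t}\big]\lesssim\lambda_{j-1}\sqrt{TQ_j}\le\sqrt T\,\lambda^*_{j-1}(1+Q_j).$$
The sequence $\lambda_j^*$ is nonincreasing. Lemma B.1 and summation by parts thus bound the sum over $j$ by $C\sqrt T\sum_{j\ge0}\lambda_j^*$. By Lemma A.1, the Bayesian regret is $\lesssim\Gamma(\mu,\tau)\sqrt T\le\Gamma_T\sqrt T$. ∎

## Appendix C. Regret analysis: the lower bound

At each stage, draw an independent fair bit for each class of $\mathcal S_1$. Let the increment of that class, and of every class below it, be its range times the bit. Every policy then pays $T/2$ on average, while the best alternative pays at most $T/2-c\sqrt T$ on average. Hence, even against oblivious adversaries,
$$\mathrm{Reg}^*(T)\gtrsim\sqrt T.\tag{C.1}$$
It therefore suffices to prove that $\mathrm{Reg}^*(T)\ge(c\,\Gamma_T-C)\sqrt T$.

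Choose $(\mu,\tau)$ with $|\operatorname{supp}\mu|\le T$ and $\Gamma(\mu,\tau)\ge\Gamma_T/2$. Fix a policy, and let $q_t$ be the law of $a_t$ given the learner's history. We will choose a large constant $K\ge1$, and then a small constant $\varepsilon\le K^{-1/2}$. Implicit constants below do not depend on $K$ or $\varepsilon$.

### C.1. The adversary

Draw $a\sim\mu$ and, independently, $Y$ uniform on $[0,3]$. The *front* at stage $t$ is $y_t=Y-t/T$. It has density $1/3$ on $[0,2]$. An interval $I\in\mathcal D_a$ is *active* if $y_t\in I^+$. Stage $t$ is *muted* if either of the following holds.

- **(M1)** Some class $S\ni a$ has $\tau_S\le y_t$ and $q_{S,t}>K\mu_S$.
- **(M2)** $\displaystyle\sum_{I\text{ active}}\ \sum_{B\ni a,\ \tau_B\in I}(T|I|\mu_B)^{-1/2}>\sqrt K$.

At an unmuted stage, each head $B\ni a$ whose label lies in an active interval $I$ receives the bias
$$\beta_{B,t}=\frac{\varepsilon R_B(a)}{\mu_B\sqrt{T|I|\,\omega_a(I)}}\le\frac{\varepsilon}{\sqrt{T|I|\mu_B}}.$$
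All other biases are zero. At an unmuted stage, we have $\sum_B\beta_{B,t}\le1$, and every active $I$ satisfies
$$T|I|\ge\frac1K,\qquad\sum_{\tau_B\in I}\mu_B\beta_{B,t}^2=\frac{\varepsilon^2}{T|I|}.\tag{C.2}$$

The adversary draws independent signs $\xi_{B,t}$ with means $\beta_{B,t}$. It sets $r_{S,t}=R_S(1-\xi_{B,t})/2$ for each class $S$ attached to $B$, and $r_{S,t}=R_S/2$ if $\mu_S=0$. The conditional mean cost of an alternative $b$ is then
$$\tfrac12-\tfrac12\sum_{B\ni b}R_B(b)\beta_{B,t}.\tag{C.3}$$

### C.2. Muted stages are rare

**Lemma C.1.** *If $\varepsilon\le c/K$, then each stage is muted with probability $\lesssim K^{-1/2}$.*

*Proof.* Ranks increase along the heads of a lineage. So the sum in (M2) has expectation
$$\lesssim\mathbb E\sum_{B\ni a}(T\mu_B)^{-1/2}\lesssim\mathbb E\,(T\mu_a)^{-1/2}=\sum_a\sqrt{\mu_a/T}\le1.$$
Markov's inequality handles (M2). We now fix $t$ and treat (M1).

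*Step 1: Likelihood ratios.* Let the history consist of the plays $a_s$, $s<t$, and the signs of the heads containing them. Let $\mathbb E_0$ refer to its law when all signs are fair. Given $(a,Y)$, the density of the history with respect to this law is
$$\Lambda(a,Y)=\prod_{s<t}\prod_{B\ni a_s}(1+\beta_{B,s}\xi_{B,s}).$$

Consider a second pair $(a',Y')$, with biases $\beta'$. Let $\bar\beta$ and $\bar\beta'$ be the biases obtained by ignoring (M1); these do not depend on the history. Since $\sum_B\beta_B\beta'_B\le1$, the product of the two factors at stage $s$ has conditional mean
$$\mathbb E_{b\sim q_s}\prod_{B\ni b}(1+\beta_B\beta_B')\le1+2\sum_Bq_{B,s}\beta_B\beta'_B\le1+2K\sum_B\mu_B\bar\beta_B\bar\beta'_B.$$
The last inequality holds because $\beta_B>0$ forces $q_{B,s}\le K\mu_B$. Thus
$$\mathbb E_0[\Lambda(a,Y)\Lambda(a',Y')]\le e^{2KO},\qquad O=\sum_{s<t}\sum_B\mu_B\bar\beta_{B,s}\bar\beta'_{B,s}.$$

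*Step 2: The overlap.* Suppose that both fronts at stage $t$ are at least $z$. Put $\eta=|Y-Y'|$, and let $m$ be the number of common heads of $a$ and $a'$ with label at least $z$. We claim that
$$O\lesssim K\varepsilon^2\big(m+\log(6/\eta)\big).\tag{C.4}$$

Split $O$ according to the pair $(I,I')\in\mathcal D_a\times\mathcal D_{a'}$ of active intervals containing $\tau_B$. These two intervals are nested. By symmetry, it suffices to treat the case $I'\subseteq I$.

By (C.2), a contributing pair is active during at most $T|I'|+1\le2KT|I'|$ stages. By Cauchy–Schwarz, it contributes at most $2K\varepsilon^2\sqrt{|I'|/|I|}$ in total. While the pair is active, both fronts lie in $I\cup I^+$, so $|I|\ge\eta/2$. After summing over $I$, each $I'$ contributes
$$\lesssim K\varepsilon^2\min\big\{1,\sqrt{|I'|/\eta}\big\}.$$

A contributing $I'$ contains the label of a common head, and $(I')^+$ contains a point larger than $z$. Let $\tau^*$ be the label of the deepest common head. There are three cases.

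- If $\inf I'<z$, then $z\in I'\cup(I')^+$. There is at most one such interval of each length.
- If $\tau^*\in I'$, there is again at most one such interval of each length.
- Otherwise, $I'\subset[z,\tau^*)$. Every head of $a'$ with its label in $I'$ is then one of the $m$ common heads. Distinct intervals of $\mathcal D_{a'}$ carry distinct nonempty sets of heads, and these sets are nested or disjoint. So there are at most $2m$ such intervals.

Since $\sum_{j\ge0}\min\{1,\sqrt{2^{-j}/\eta}\}\lesssim\log(6/\eta)$, the claim (C.4) follows. For $\varepsilon\le c/K$, we obtain
$$\mathbb E_0[\Lambda(a,Y)\Lambda(a',Y')]\le\big(6e^m/\eta\big)^{1/2}.\tag{C.5}$$

*Step 3: A maximal inequality.* Let $J$ be a dyadic interval or $[1,3]$. For a fixed history, define the prior averages
$$Z_S^J=\mathbb E_{a,Y}\big[\Lambda\,\mathbf 1\{y_t\in J\}\mid a\in S\big],\qquad Z_S=\mathbb E_{a,Y}\big[\Lambda\,\mathbf 1\{y_t\ge\tau_S\}\mid a\in S\big].$$
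Along the lineage of $b\sim\mu$, the sequence $Z_S^J$ is a martingale. Stop it at the first class $S_J$ whose label is at least $z=\inf J$, or at the leaf if there is no such class. Let $Z_*^J(b)$ be the maximum of the stopped martingale.

Draw $a$ and $a'$ independently from $\mu(\cdot\mid S_J)$. The $i$-th head strictly below $S_J$ on the lineage of $a$ has conditional mass at most $2^{1-i}$. Hence $\mathbb P(m\ge i+1)\le2^{1-i}$, and so $\mathbb Ee^{m/2}\lesssim1$. Doob's inequality and (C.5) give
$$\mathbb E_0\mathbb E_b(Z_*^J)^2\le4\,\mathbb E_0\mathbb E_b(Z^J_{S_J})^2\lesssim\iint_{J\times J}\frac{dy\,dy'}{\sqrt{|y-y'|}}\lesssim|J|^{3/2}.$$

Up to one point, $[\tau_S,3]$ is the disjoint union of $[1,3]$ and of dyadic intervals $J$ with $\inf J>\tau_S$, at most one of each length. There are $2^j$ dyadic intervals of length $2^{-j}$. Therefore
$$\Big(\mathbb E_0\mathbb E_b\max_{S\ni b}Z_S^2\Big)^{1/2}\lesssim1+\sum_{j\ge1}\big(2^j\,2^{-3j/2}\big)^{1/2}\lesssim1.\tag{C.6}$$

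*Step 4: Oversampled classes.* Let $\mathcal O$ be the family of maximal classes with $q_{S,t}>K\mu_S>0$. It is determined by the history, and its members are disjoint, with total $\mu$-mass at most $1/K$. Labels are monotone, so (M1) holds exactly when $a\in S$ and $\tau_S\le y_t$ for some $S\in\mathcal O$. By Cauchy–Schwarz and (C.6),
$$\mathbb P(\mathrm{M1})=\mathbb E_0\sum_{S\in\mathcal O}\mu_SZ_S\lesssim K^{-1/2}.\qquad∎$$

### C.3. The regret

Define
$$H(a,y)=\sum_{I\in\mathcal D_a,\ y\in I^+}\sqrt{\omega_a(I)/|I|}.$$
At an unmuted stage, $\sum_BR_B(a)\beta_{B,t}=\varepsilon H(a,y_t)/\sqrt T$. By Lemma A.3, $\mathbb EH(a,y_t)\gtrsim\Gamma_T$.

Consider the schedule that gives each class the label of its head. For this schedule, $\omega_a(I)\le\sigma_a(I)^2$. Also, $y\in I^+$ implies $I\subset[y-2|I|,y]$. So $H\le\sqrt2\,G$ for the associated function $G$. Hölder's inequality, Lemma A.2 and Lemma C.1 now give
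$$\mathbb E\big[H(a,y_t)\mathbf 1\{\text{muted}\}\big]\lesssim\Gamma_TK^{-1/6}.$$
Fix $K$ so large that this is at most half of $\mathbb EH(a,y_t)$. Then fix $\varepsilon$ as in Lemma C.1.

The learner's own benefit from the biases is small. Since $R_B(\cdot)\le1$,
$$\mathbb E\sum_{B\ni a_t}R_B(a_t)\beta_{B,t}\le K\,\mathbb E\sum_B\mu_B\beta_{B,t}\le\frac{K\varepsilon}{\sqrt T}\,\mathbb E\sum_{B\ni a}\sqrt{\mu_B}\sum_{I\ni\tau_B}\sqrt{|I|}\lesssim\frac{K\varepsilon}{\sqrt T}.$$
By (C.3), the regret against $a$, averaged over $(a,Y)$, is at least $\varepsilon\sqrt T(c\,\Gamma_T-CK)$. Some value of $(a,Y)$ does at least as well as this average. Together with (C.1) and Appendix B, this proves Theorem 1. ∎

## Appendix D. Explicit forms

### D.1. Proof of Theorem 2

Put $f_\ell=R_\ell\sqrt{n_\ell}$. For labels $0\le\tau_1\le\dots\le\tau_L<1$, let $\omega=\sum_\ell f_\ell^2\delta_{\tau_\ell}$ and
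$$\Sigma(\tau)=\sum_{I\in\mathcal D}\sqrt{|I|\,\omega(I)}.$$
Take $\mu$ uniform and give level $\ell$ the label $\tau_\ell$. Since $n_{\ell+1}\ge2n_\ell$, Schur's test gives $\sigma_a(I)^2\asymp\omega(I)$. Theorem 1 then yields $\mathrm{Reg}^*(T)\gtrsim\sqrt T\sup_\tau\Sigma(\tau)$.

Conversely, the optimal Bayesian regret is concave in the prior and invariant under automorphisms of the tree. In Appendix B we may therefore take an invariant prior. For uniform $\mu$, the quantity $F_a$ is then constant in $a$, hence at most $3$. So Step 3 there can use the uniform distribution, and the resulting schedule depends only on the level. Thus $\mathrm{Reg}^*(T)\asymp\sqrt T\sup_\tau\Sigma(\tau)$, and the following lemma completes the proof.

**Lemma D.1** (after Paszkiewicz [14]). *Let $\mathrm{RM}=\sup_\varphi\mathbb E\max_k|\sum_{\ell\le k}f_\ell\varphi_\ell|$, over orthonormal systems. Then $\mathrm{RM}\asymp\sup_\tau\Sigma(\tau)$.*

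*Proof.* Given $\varphi$, let $k$ be a maximizing index. Put $\tau_\ell=\mathbb P(k<\ell)$ and $\tau_{L+1}=1$. Levels with $\tau_\ell=1$ play no role below, and relabeling them just below $1$ can only increase $\Sigma$.

Draw $y$ uniformly from $[\tau_k,\tau_{k+1})$. Then $y$ is uniform on $[0,1)$, and almost surely $\ell\le k$ if and only if $\tau_\ell<y$. The left intervals with $y\in I^+$ partition $[0,y)$. By Cauchy–Schwarz,
$$\mathbb E\Big|\sum_{\ell\le k}f_\ell\varphi_\ell\Big|\le\sum_{I\text{ left}}\mathbb E\Big[\mathbf 1\{y\in I^+\}\Big|\sum_{\tau_\ell\in I}f_\ell\varphi_\ell\Big|\Big]\le\Sigma(\tau).$$

For the converse, fix $\tau$. The total contribution to $\Sigma(\tau)$ of the intervals of length $2^{-j}$ is nonincreasing in $j$. So $\Sigma(\tau)\le6\Sigma'$, where $\Sigma'$ keeps only the lengths $64^{-i}$.

Split each such interval $I$ with $\omega(I)>0$ into $64$ equal parts. Call a part *heavy* if its mass is at least $2^{-10}\omega(I)$, and call $I$ *spread* if it has at least four heavy parts. The terms of the parts always sum to at most $\sqrt{|I|\omega(I)}$. If $I$ is not spread, the heavy parts contribute at most a quarter of this amount, and so do the remaining parts. Since $\Sigma'<\infty$, we get
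$$\tfrac12\Sigma'\le\|f\|_2+\sum_{I\text{ spread}}\sqrt{|I|\,\omega(I)}.$$
Independent Gaussians show that $\mathrm{RM}\gtrsim\|f\|_2$, so it remains to bound the last sum.

For a spread interval $I$, let $P$ and $P'$ be its second and fourth heavy parts from the left. Let $g_I$ be $\mathbf 1_P/\omega(P)-\mathbf 1_{P'}/\omega(P')$, normalized in $L^2(\omega)$. Let
$$h_I=\big(\mathbf 1_{P+|P|}-\mathbf 1_{P-|P|}\big)/\sqrt{2|P|}.$$
These functions are supported in $I$, constant on its parts, and have mean zero for $\omega$ and for Lebesgue measure respectively. So $(g_I)$ is orthonormal in $L^2(\omega)$, and $(h_I)$ is orthonormal in $L^2[0,1]$. Moreover, $\int_z^1h_I$ equals $\sqrt{|P|/2}$ for $z\in P$ and vanishes for $z\in P'$.

The functions $\varphi_\ell(y)=f_\ell\sum_Ig_I(\tau_\ell)h_I(y)$ therefore satisfy
$$\int_0^1\sum_{\tau_\ell\le y}f_\ell\varphi_\ell(y)\,dy=\sum_I\int g_I(z)\Big(\int_z^1h_I\Big)d\omega(z)\gtrsim\sum_{I\text{ spread}}\sqrt{|I|\,\omega(I)}.$$
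Their Gram matrix $\Pi$ is an orthogonal projection. Adding an independent centered Gaussian vector with covariance $\mathrm{Id}-\Pi$ makes them orthonormal, and leaves the mean on the left unchanged. ∎

### D.2. Proof of Theorem 3

Let $D_S$ be the total range from $S$, inclusive, down to a leaf. Put $w_S=D_S^2-(D_S-R_S)^2$. For $\varepsilon<1$, the closed balls of radius $\varepsilon$ are the classes with $D_S-R_S\le\varepsilon<D_S$. Writing $\sigma_a=\sigma_a([0,1))$, we find
$$\sigma_a^2=\sum_{S\ni a}\frac{w_S}{\mu_S},\qquad\mathbb E_{a\sim\mu}\sigma_a^2=\sum_{\mu_S>0}w_S\le W_T.$$

*The upper bound on $\Gamma_T$.* Let $M_a\le\min\{L,1+\log_2(1/\mu_a)\}$ be the number of heads of $a$. We have $\omega_a([0,1))\le\sigma_a^2$. Lemma A.3 and Cauchy–Schwarz give
$$\sum_I\sqrt{|I|}\,\sigma_a(I)\lesssim\sigma_a\sum_{j\ge0}\sqrt{\min\{1,M_a2^{-j}\}}\lesssim\sigma_a\log(e+M_a).$$
Now take expectations and apply Cauchy–Schwarz. The bound follows from the concavity of $\log^2(e+\cdot)$ and from $\mathbb EM_a\le\min\{L,1+\log_2T\}$.

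*The lower bound on $\Gamma_T$.* By its construction, the set $\mathcal A_T$ of Appendix B meets $\min\{N(\varepsilon),T\}$ balls of each radius $\varepsilon$. So the classes meeting $\mathcal A_T$ have total weight $W_T$. Let $\mu$ maximize $\sum w_S\log\mu_S$ over distributions on $\mathcal A_T$, where the sum runs over these classes. The optimality conditions say that $\sigma_a^2=W_T$ on the support of $\mu$. Hence $\Gamma_T\ge\sqrt{W_T}$.

*The oblivious adversary.* Keep this $\mu$. By (A.1), $\omega_a:=\omega_a([0,1))\asymp W_T$ on its support. Let $\bar q$ be the learner's expected average play when all the signs of Appendix C are fair.

Choose $a$ such that $\mu_a\ge1/(4T)$ and $\bar q_S\le4\mu_S$ for all $S\ni a$. This is possible because each of the two conditions fails with $\mu$-probability at most $1/4$. At every stage, give the heads $B\ni a$ the fixed biases
$$\beta_B=\frac{\varepsilon R_B(a)}{\mu_B\sqrt{T\omega_a}}\le2\varepsilon.$$
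For $\varepsilon\le1/4$, the divergence of the fair law of the history from the biased law is at most $T\sum_B\bar q_B\beta_B^2\le4\varepsilon^2$.

Let $\gamma(b)=\sum_{B\ni b}R_B(b)\beta_B$. Then $\gamma(a)=\varepsilon\sqrt{\omega_a/T}$. For $B\ni a$, we have $R_B(b)\le D_B=\sum_{B'\preceq B,\,B'\ni a}R_{B'}(a)$. So (A.1) gives $\max_b\gamma(b)\lesssim\gamma(a)$.

Under fair signs, the learner's expected average value of $\gamma$ is at most $4\sum_B\mu_B\beta_B\lesssim\varepsilon/\sqrt T$. By Pinsker's inequality and (C.3), the regret under the biased signs is at least
$$\tfrac12\varepsilon(1-C\varepsilon)\sqrt{\omega_aT}-C\varepsilon\sqrt T.$$
Taking $\varepsilon$ small and combining this with (C.1) completes the proof. ∎
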